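# A short proof of strong consistency for recursive identification of errors-in-variables Wiener systems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Wiener systems; Errors-in-variables; Recursive estimation; Martingale approximation; Fourier inversion; Strong consistency

**Abstract.** This paper gives an elementary convergence proof for the algorithms of Mu and Chen (2013) for errors-in-variables Wiener systems, under their assumptions: i.i.d. Gaussian input, ARMA observation noises and, for the nonlinear part, Gaussian input noise and known input variance. The truncated recursions are shown to be sample means, and one martingale estimate controls them all. Neither mixing theory nor general stochastic approximation theory is needed. For the linear part we obtain the full almost sure rate $o(k^{-\nu})$, $\nu<1/2$. The estimate of the nonlinearity converges at a point exactly when a certain Fourier inversion integral converges there. This proves the original assertion at every point where it is true, and two examples show that it is not true at all points. With a Fejér weight in the kernel, the estimate converges at every point to the mean of the one-sided limits, with no further assumption.

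## 1. Introduction

A Wiener system is a linear filter whose output passes through a static nonlinear map. It is called an errors-in-variables (EIV) system when both its input and its output are measured with noise. We consider

$$C(z)v_k=D(z)u_k^0,\qquad u_k=u_k^0+\eta_k,\qquad y_k=f(v_k)+\varepsilon_k, \tag{1}$$

where $z$ is the backward shift, and $C(z)=1+c_1z+\dots+c_pz^p$ and $D(z)=z+d_2z^2+\dots+d_qz^q$ have known degrees. The coefficients and the values $f(x)$ are to be recovered from $\{u_k,y_k\}$.

Mu and Chen (2013) constructed recursive estimates for (1). They combined stochastic approximation with expanding truncations (Chen, 2002) with deconvolution kernels (Stefanski & Carroll, 1990; Fan & Truong, 1993). Their Theorem 1 gives an almost sure rate for the linear part, and their Theorem 2 asserts strong consistency for $f$. The proof uses twelve lemmas. It imports geometric $\alpha$-mixing from a Markov chain analysis (Zhao & Chen, 2012), a convergence theorem for mixing series, and the general convergence and rate theorems of stochastic approximation. These tools are developed in the monograph of Chen and Zhao (2014). We know of no proof by another route.

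Our proof replaces them by two observations.

- With step size $1/k$, each truncated recursion is a sample mean up to a term $\mathrm{const}/k$.
- Integrating out the single Gaussian variable $u^0_{k-1}$ makes $f(v_k)$ a smooth function of the past. Each centred sum is then a martingale plus a boundary term.

The underlying devices are known. The martingale decomposition is due to Gordin (1969), and the condition leading to it is of the mixingale type (McLeish, 1975). Conditioning out the last innovation was used for kernel estimates by Wu and Mielniczuk (2002), and the coupling is of the kind used by Wu (2005). The closest work in method is Kulik (2008), who treats deconvolution by martingales for ordinary smooth errors. We handle Gaussian errors by applying the method to one frequency at a time.

Two points in the original paper need correction. First, its proof of Theorem 1 relies on the algorithm eventually ceasing to switch between two modes. The reason given fails when the constants $\tau,\rho$ defined below have equal modulus. The theorem remains true, and the Appendix, which is needed only in that case, proves it.

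Second, its Theorem 2 is false as printed, so we do not prove it in that form. The limit stated at jumps of $f$ is in general incorrect, and continuity of $f$ does not ensure convergence. We prove a necessary and sufficient condition instead, for the same algorithm and under the same assumptions.

Section 2 recalls the assumptions and algorithms, and Section 3 contains three auxiliary lemmas. Sections 4 and 5 treat the linear part and the nonlinearity. The counterexamples are in Section 6, and Section 7 concludes.

## 2. Assumptions and recursive algorithms

### 2.1. Assumptions

The conditions are those of Mu and Chen (2013).

**H1** The inputs $u_k^0$, $k\ge0$, are i.i.d. $\mathcal N(0,\vartheta^2)$ with $\vartheta>0$, and are independent of the noises.

**H2** $C$ and $D$ are coprime, and $C$ has no zero in $|z|\le1$.

Write $D(z)/C(z)=\sum_{i\ge1}h_iz^i$, so that $h_1=1$, and put $h_i=0$ for $i\le 0$. Let $\sigma^2=\sum h_i^2$, and let $p(\cdot)$ be the density of $v\sim\mathcal N(0,\sigma^2\vartheta^2)$.

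**H3** $P(z)\eta_k=Q(z)\zeta_k$ and $F(z)\varepsilon_k=G(z)\varsigma_k$, where the four polynomials have constant term 1. $P$ and $F$ have no zero in $|z|\le1$. The degrees $n_p,n_q$ of $P,Q$ are known, and $P$ shares no zero with $z^{n_q}Q(z)Q(z^{-1})$. The sequences $\{\zeta_k\}$ and $\{\varsigma_k\}$ are independent of each other, and each is i.i.d., centred, and has a density. For some $\Delta>2$, $E|\zeta_k|^{\Delta+2}+E|\varsigma_k|^\Delta<\infty$.

**H4** $f$ is measurable, has one-sided limits everywhere, and satisfies $|f(x)|\le L(1+|x|)^\alpha$ for some $L$ and $\alpha\geq 1$. The constants

$$\tau=\sigma^{-2}E[vf(v)],\qquad \rho=\sigma^{-4}E[(v^2-\sigma^2\vartheta^2)f(v)] \tag{2}$$

are not both zero.

**H5** $\vartheta^2$ is known.

**H6** $\zeta_k$ is Gaussian.

As in the original paper, $v_k=\sum_{i=1}^kh_iu^0_{k-i}$. The noise filters may start from any constants. Random initial values independent of the driving sequences, such as stationary ones, are then covered by conditioning. Of the moment conditions we use only $E\zeta_k^4+E\varsigma_k^2<\infty$.

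### 2.2. Estimation of $\{c_1,\dots,c_p,d_2,\dots,d_q\}$

Fix positive numbers $M_j\uparrow\infty$. We write $\theta=\mathrm{SA}[X_k]$ for the recursion

$$\theta_k'=\theta_{k-1}-\frac1k(\theta_{k-1}-X_k),\qquad \theta_k=\theta_k'\,I_{[|\theta_k'|\le M_{\delta_k}]}, \tag{3}$$

where $\delta_k$ counts its truncations before time $k$. We call $\theta'_k$ the tentative value.

Let $\lambda=\mathrm{SA}[y_k]$ and

$$X_k^{(i,\tau)}=y_ku_{k-i},\qquad X_k^{(i,\rho)}=(y_k-\lambda_k)u_{k-1}u_{k-i},\qquad i\ge1. \tag{4}$$

The letter $s\in\{\tau,\rho\}$ labels one of two modes, and in arithmetic it stands for the corresponding number.

Both recursions $\theta^{(1,s)}=\mathrm{SA}[X_k^{(1,s)}]$ run at all times. The active mode is $s_k=\tau$ if $|\theta_k^{(1,\tau)}|\ge|\theta_k^{(1,\rho)}|$, and $s_k=\rho$ otherwise. For $i\ge2$, $\theta_k^{(i,s_k)}$ is computed by one step of (3) with input $X_k^{(i,s_k)}$. If $s_k\ne s_{k-1}$, this step starts from the reset value $\theta_{k-1}^{(1,s_k)}h_{i,k-1}$. Here

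$$h_{i,k}=\theta_k^{(i,s_k)}/\theta_k^{(1,s_k)}, \tag{5}$$

with value 0 if the denominator vanishes. Also $h_{1,k}=1$, and $h_{i,k}=0$ for $i\le0$. With $c_{0,k}=1$, the coefficient estimates are determined by

$$\sum_{j=0}^pc_{j,k}h_{q+i-j,k}=0\quad(1\le i\le p),\qquad d_{i,k}=\sum_{j=0}^pc_{j,k}h_{i-j,k}\quad(2\le i\le q). \tag{6}$$

### 2.3. Estimation of $f(\cdot)$

The autocovariances of $\eta$ are estimated by $a_{0,\cdot}=\mathrm{SA}[u_k^2-\vartheta^2]$ and $a_{i,\cdot}=\mathrm{SA}[u_ku_{k-i}]$, $i\geq1$, with $a_{-i,k}=a_{i,k}$. With $p_{0,k}=1$, the coefficients of $P$ are estimated from

$$\sum_{j=0}^{n_p}p_{j,k}a_{n_q+i-j,k}=0\qquad(1\le i\le n_p). \tag{7}$$

Let $C_k,D_k,P_k$ be the estimated polynomials. Let $\Pi_k(z)$ be the part of $P_k(z)P_k(z^{-1})\sum_{|l|\le n_p+n_q}a_{l,k}z^l$ with powers between $-n_q$ and $n_q$. With $\iota^2=-1$, set

$$\hat\sigma_k^2=\frac1{2\pi}\int_{-\pi}^{\pi}\left|\frac{D_k}{C_kP_k}(e^{\iota\omega})\right|^2\Pi_k(e^{\iota\omega})\,d\omega. \tag{8}$$

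This estimates the stationary variance $\sigma_e^2>0$ of $e_k=\sum_{i=1}^kh_i\eta_{k-i}$.

The signal $\psi_k=v_k+e_k$ is the first coordinate of the solution of $x_{k+1}=Ax_k+Bu_k$, $x_0=0$. Here $A$ has first column $-(c_1,c_2,\dots)^T$, ones on the superdiagonal and zeros elsewhere, and $B=(1,d_2,\dots)^T$. The coefficients are padded with zeros to dimension $\max(p,q)$. Inserting the estimated coefficients gives

$$\hat x_{k+1}=A_{k+1}\hat x_k+B_{k+1}u_k, \tag{9}$$

and $\hat\psi_k$ is the first coordinate of $\hat x_k$.

Fix $b>1$, put $\hat T_k=(\log k/(b\hat\sigma_k^2))^{1/2}$, and define

$$\hat w_k(x)=\frac1{2\pi}\int_{\mathbb R}\Phi(t/\hat T_k)\,e^{\iota t(\hat\psi_k-x)}e^{\hat\sigma_k^2t^2/2}\,dt, \tag{10}$$

$$\mu(x)=\mathrm{SA}[\hat w_k(x)],\qquad \beta(x)=\mathrm{SA}[\hat w_k(x)y_k],\qquad f_k(x)=\beta_k(x)/\mu_k(x). \tag{11}$$

The algorithm of Mu and Chen has $b>3$ and the *sinc weight* $\Phi(t)=I_{[|t|\le1]}$. We also allow the *Fejér weight* $\Phi(t)=\max(1-|t|,0)$.

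Any quantity left undefined by (6)–(11) is set to zero. The proofs show that this happens only finitely often, almost surely.

## 3. Auxiliary results on averaging

From now on, $L$ denotes deterministic constants that may change from line to line. For random sequences, $O(\cdot)$ and $o(\cdot)$ hold almost surely, with constants depending on the path. We write $Z_n=O^*(n^\gamma)$ if $Z_n=o(n^{\gamma+\delta})$ for every $\delta>0$. For $\gamma\ge0$,

$$E|Z_k|\le Lk^{\gamma-1}\quad\Longrightarrow\quad\sum_{k=1}^n|Z_k|=O^*(n^\gamma), \tag{12}$$

because $\sum_kk^{-\gamma-\delta}|Z_k|$ has finite expectation for every $\delta>0$.

**Lemma 1.** *Let a numerical sequence $\theta$ obey (3) from some time on, and let $S_n=\sum_{k=1}^nX_k$. Suppose that either* (a) *$S_n=O(n)$, or* (b) *$\theta_n=O(1)$ and $X_n=O(n)$. Then $n\theta_n-S_n$ is eventually constant.*

**Proof.** We have $k\theta'_k=(k-1)\theta_{k-1}+X_k$, so it suffices to show that truncations cease. Suppose they do not. Then $M_{\delta_k}\to\infty$, so the tentative values are unbounded. This contradicts (b). It also contradicts (a), since $\theta'_k=(S_k-S_m)/k$ when $m$ is the last truncation time before $k$. □

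Let $\mathcal F_k=\sigma(u_j^0,\zeta_j,\varsigma_j:0\le j\le k)$. By stability there is $r\in(0,1)$ such that each of $v_n,\eta_n,e_n,\varepsilon_n$ has the form

$$\sum_{j=0}^ng_{n-j}\xi_j+g_n',\qquad |g_n|+|g'_n|\le Lr^n, \tag{13}$$

with deterministic $g_n,g_n'$ and with $\xi$ one of $u^0,\zeta,\varsigma$. Put

$$N_k(\xi)=1+\sum_{j=0}^kr^{k-j}|\xi_j|,\qquad V_k=N_k(u^0)^{\alpha+2}\,N_k(\zeta)^2\,N_k(\varsigma). \tag{14}$$

Independence and Minkowski's inequality give $\sup_kEV_k^2<\infty$. Applying (12) to $V_k^2$ gives $V_n=O^*(n^{1/2})$.

**Lemma 2.** *Let $\{X_n\}$ be adapted, let $m_n$ be constants, and let $a\ge0$. If*

$$|E(X_n\mid\mathcal F_k)-m_n|\le Ln^ar^{n-k}V_k\qquad(0\le k\le n,\ n\ge1), \tag{15}$$

*then $\sum_{k=1}^n(X_k-m_k)=O^*(n^{1/2+a})$.*

**Proof.** Set $R_k=\sum_{n>k}(E(X_n\mid\mathcal F_k)-m_n)$, so that $|R_k|\le L(k+1)^aV_k$. Define $\pi_k$ by

$$X_k-m_k=\pi_k+R_{k-1}-R_k. \tag{16}$$

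Then $E(\pi_k\mid\mathcal F_{k-1})=0$ and $E|\pi_k|^2\le Lk^{2a}$. For $\delta>0$, the martingale $\sum_kk^{-1/2-a-\delta}\pi_k$ is bounded in mean square and so converges a.s. Kronecker's lemma gives $\sum_{k\le n}\pi_k=O^*(n^{1/2+a})$. The remaining terms sum to $R_0-R_n=O^*(n^{1/2+a})$. □

Let $\bar E$ denote expectation in the stationary regime, in which the driving sequences are indexed by all integers.

**Lemma 3.** *Assume* H1–H4 *and fix $\ell\ge1$. Let $U_n$ be either $e^{\iota t\psi_n}$, or a product of at most two factors $u_{n-i}$ with fixed lags $0\le i\le\ell$. In the latter case put $t=0$. For $X_n=U_n$ and for $X_n=y_nU_n$,*

$$|E(X_n\mid\mathcal F_k)-\bar EX_n|\le L(1+|t|)r^{n-k}V_k\qquad(0\le k\le n), \tag{17}$$

*with $L$ independent of $t$.*

**Proof.** Substitute $y=f(v)+\varepsilon$, $u=u^0+\eta$ and $\psi=v+e$. Then $X_n$ is a finite sum of products of three independent factors:

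1. $g(v_n)$ times a monomial of degree at most 2 in $u_n^0,\dots,u^0_{n-\ell}$, where $g(v)$ is $e^{\iota tv}$ or $f(v)e^{\iota tv}$;
2. $e^{\iota te_n}$, or a monomial of degree at most 2 in $\eta_n,\dots,\eta_{n-\ell}$;
3. $1$ or $\varepsilon_n$.

Both expectations in (17) factorize. Each factor is bounded by $L$ times its own factor of $V_n$ in (14). Since $N_n\le N_k+\sum_{k<j\le n}r^{n-j}|\xi_j|$, its conditional expectation is bounded by $L$ times its own factor of $V_k$. Its stationary mean is bounded by $L$. This proves (17) when $n-k\le\ell$. For $n-k>\ell$, it reduces (17) to the analogous bound for each factor separately, where only the second bound may depend on $t$.

Keep the driving variables after time $k$, and replace those up to time $k$ by an independent infinite past. Mark the resulting stationary signals with a star. They are independent of $\mathcal F_k$, so the conditional mean of a starred factor is its stationary mean. For any signal $\omega$ of the form (13) and $0\le i\le\ell$,

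$$|\omega_{n-i}|+|\omega^*_{n-i}|\le L(N_k+N'),\qquad|\omega_{n-i}-\omega^*_{n-i}|\le Lr^{n-k}(N_k+N'). \tag{18}$$

Here $N'=N_k^*+N_n^*$, with sums over the whole past. It is independent of $\mathcal F_k$, and its moments are bounded uniformly in $n,k$ whenever those of $\xi$ are finite. For factors 2 and 3, the required bound follows from (18), from $|e^{\iota te}-e^{\iota te^*}|\le|t||e-e^*|$, and by taking conditional expectations.

In factor 1 the monomial is unchanged by the star. Write it as $(u^0_{n-1})^m\Xi$, where $\Xi$ does not involve $u^0_{n-1}$. Since $h_1=1$, neither does $\omega=v_n-u^0_{n-1}$, which also obeys (18). Let $\varphi$ be the density of $u^0_{n-1}$. Integrating this variable out turns the factor into $\Xi\,\Psi(\omega)$, where

$$\Psi(\omega)=\int g(y)(y-\omega)^m\varphi(y-\omega)\,dy.$$

Differentiation in $\omega$ does not touch $g$, so $|\Psi'(\omega)|\le L(1+|\omega|)^\alpha$ uniformly in $t$. By (18),

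$$E\big(|\Xi|\,|\Psi(\omega)-\Psi(\omega^*)|\ \big|\ \mathcal F_k\big)\le Lr^{n-k}N_k(u^0)^{\alpha+1}.\qquad\square$$

## 4. Consistency of estimates for the linear part

**Lemma 4.** *Under* H1–H4, *for $i\ge1$ and $s\in\{\tau,\rho\}$,*

$$\sum_{k=1}^nX_k^{(i,s)}=n\,s\,h_i+O^*(n^{1/2}). \tag{19}$$

**Proof.** Let $\bar\lambda=Ef(v)$. Lemmas 1–3 give $\lambda_k-\bar\lambda=O^*(k^{-1/2})$. By (12), replacing $\lambda_k$ with $\bar\lambda$ in (4) changes the sum by $O^*(n^{1/2})$, even when the changes are added in absolute value.

After this replacement Lemmas 2 and 3 apply, and only the stationary means remain to be computed. We use the usual Gaussian regression argument (cf. Brillinger, 1977). In the stationary regime $u_{k-i}=h_iv_k/\sigma^2+z_i$, where $(z_i)_{i\geq 1}$ is centred and independent of $v_k$. Also $\varepsilon_k$ is centred and independent of all these variables. Hence

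$$\bar Ey_ku_{k-i}=\frac{h_i}{\sigma^2}E[vf(v)]=\tau h_i,$$

$$\bar E(y_k-\bar\lambda)u_{k-1}u_{k-i}=\frac{h_i}{\sigma^4}E[(f(v)-\bar\lambda)v^2]=\rho h_i.\qquad\square$$

The next fact is classical (cf. Stoica, 1983). We include a proof that covers both linear systems at once.

**Lemma 5.** *Assume* H2 *and* H3. *With the true $h_i$ and $a_i=\bar E\eta_k\eta_{k-i}$ inserted, the linear systems in (6) and (7) are nonsingular, and (6) and (7) yield the true coefficients.*

**Proof.** Let $H(z)=\sum h_iz^i$. Since $CH=D$ has no power above $z^q$, the true coefficients satisfy (6).

Suppose $(\gamma_1,\dots,\gamma_p)$ solves the homogeneous system, and put $\Gamma(z)=\sum_{j=1}^p\gamma_jz^j$. The coefficients $t_n$ of $\Gamma H$ vanish for $q<n\le q+p$. As $C\Gamma H$ has no power above $z^{p+q}$, we have $t_n=-\sum_{j=1}^pc_jt_{n-j}$ for $n>p+q$. Thus $t_n=0$ for all $n>q$, and $\Gamma H$ has no pole in $1<|z|<\infty$. By coprimality, $H$ has $p$ poles there, counted with multiplicity. So $\Gamma(z)/z$ has $p$ zeros and degree less than $p$, which forces $\Gamma=0$.

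For (7), repeat the argument with $(P,n_p,n_q)$ in place of $(C,p,q)$, and with the Laurent series

$$\sum_{l\in\mathbb Z} a_lz^l=E\zeta_0^2\,\frac{Q(z)Q(z^{-1})}{P(z)P(z^{-1})}$$

in place of $H$. Its product with $P$ has no power above $z^{n_q}$, and by H3 it has $n_p$ poles in $1<|z|<\infty$. □

**Theorem 1.** *Under* H1–H4, *for every $\nu\in(0,1/2)$, each of the errors $h_{i,k}-h_i$ $(i\geq2)$, $c_{i,k}-c_i$ $(1\le i\le p)$ and $d_{i,k}-d_i$ $(2\le i\le q)$ is $o(k^{-\nu})$ a.s.*

**Proof.** Lemmas 1 and 4 give $\theta_k^{(1,s)}=s+O^*(k^{-1/2})$ for both modes. If $|\tau|\ne|\rho|$, the active mode is eventually the one of larger modulus, say $s$, and $s\neq0$. From then on $\theta^{(i,s)}$ obeys (3), so the same two lemmas give $\theta_k^{(i,s)}=sh_i+O^*(k^{-1/2})$. Dividing gives $h_{i,k}=h_i+O^*(k^{-1/2})$. For $|\tau|=|\rho|$ this estimate is proved in the Appendix.

By Lemma 5, the solution of (6) is a smooth function of finitely many $h_{i,k}$ near their limits, so it inherits the rate. □

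## 5. Strong consistency of estimates for $f(\cdot)$

**Lemma 6.** *Under* H1–H6, *$\psi_k=O^*(1)$, and both $\hat\sigma_k^2-\sigma_e^2$ and $\hat\psi_k-\psi_k$ are $O^*(k^{-1/2})$.*

**Proof.** Lemmas 1–3 give $a_{i,k}-a_i=O^*(k^{-1/2})$. By Lemma 5, and since $CP$ has no zero on the unit circle, (8) is a smooth function of finitely many $a_{i,k},c_{i,k},d_{i,k}$ near their limits. At the limits it is the integral of the spectral density of $e$, namely $\sigma_e^2$. Theorem 1 now gives the rate for $\hat\sigma_k^2$.

Under H6, $u_k$ has bounded moments of every order. By (12), $|u_k|^m=O^*(k)$ for every $m$, so $u_k=O^*(1)$. By H2 we can choose a norm with $\|A\|<1$. Then $x_k=O^*(1)$, and

$$\hat x_{k+1}-x_{k+1}=A_{k+1}(\hat x_k-x_k)+(A_{k+1}-A)x_k+(B_{k+1}-B)u_k.$$

Here $\|A_{k+1}\|\to\|A\|<1$, and the last two terms are $O^*(k^{-1/2})$. Hence so is $\hat x_k-x_k$. □

For integrable $g$ and $T>0$, define the partial inversion integral

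$$\mathcal S_Tg(x)=\frac1{2\pi}\int\Phi(t/T)\int e^{\iota t(y-x)}g(y)\,dy\,dt, \tag{20}$$

and put $\mathcal S_0g=0$. Since $\Phi(t/T)$ is nondecreasing in $T$ and $\int\Phi\le2$,

$$|\mathcal S_Tg(x)-\mathcal S_{T'}g(x)|\le\|g\|_1|T-T'|/\pi. \tag{21}$$

Let $T_k=(\log k/(b\sigma_e^2))^{1/2}$.

**Lemma 7.** *Under* H1–H6, *for each fixed $x$, almost surely,*

$$\frac1n\sum_{k=1}^n\hat w_k(x)=\mathcal S_{T_n}p(x)+o(1),\qquad\frac1n\sum_{k=1}^n\hat w_k(x)y_k=\mathcal S_{T_n}(pf)(x)+o(1). \tag{22}$$

**Proof.** We prove the second relation. The first is obtained by replacing $y_k$ and $f$ with 1.

Rescaling $t$ in (10) gives $\hat w_k(x)=W_k(\hat\psi_k,\hat T_k)$ for large $k$, where

$$W_k(\psi,T)=\frac T{2\pi}\int_{-1}^1\Phi(t)\,e^{\iota Tt(\psi-x)}\,k^{t^2/(2b)}\,dt.$$

Put $w_k=W_k(\psi_k,T_k)$. Both partial derivatives of $W_k$ are bounded by $(1+T^2+T|\psi-x|)k^{1/(2b)}$. Lemma 6 gives $\hat T_k-T_k=O^*(k^{-1/2})$, and therefore $\hat w_k(x)-w_k=O^*(k^{1/(2b)-1/2})$. By (12) and $b>1$,

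$$\sum_{k\le n}|\hat w_k(x)-w_k|\,|y_k|=O^*(n^{1/2+1/(2b)})=o(n).$$

By H6, $\bar E\,y_ne^{\iota t\psi_n}=e^{-\sigma_e^2t^2/2}\int e^{\iota ty}p(y)f(y)\,dy$. Integrate (17), with $X_n=y_ne^{\iota t\psi_n}$, against $(2\pi)^{-1}\Phi(t/T_n)e^{-\iota tx+\sigma_e^2t^2/2}$. This yields

$$|E(w_ny_n\mid\mathcal F_k)-\mathcal S_{T_n}(pf)(x)|\le L\,T_n(1+T_n)\,n^{1/(2b)}\,r^{n-k}V_k.$$

Lemma 2, with any $a\in(1/(2b),1/2)$, gives $\sum_{k\le n}\big(w_ky_k-\mathcal S_{T_k}(pf)(x)\big)=o(n)$.

Finally, (21) allows us to replace $T_k$ with $T_n$ in this sum, because

$$\frac1n\sum_{k=1}^n(T_n-T_k)\le\frac1{nT_n}\sum_{k=1}^n\frac{\log(n/k)}{b\sigma_e^2}\le\frac1{b\sigma_e^2T_n}\to0.\qquad\square$$

Write $\bar g(x)=(g(x^-)+g(x^+))/2$. We use the classical inversion theorems (Titchmarsh, 1948, Chapter I). Let $g$ be integrable, with one-sided limits at $x$. For the Fejér weight, $\mathcal S_Tg(x)\to\bar g(x)$ as $T\to\infty$. For the sinc weight, the same holds if $g$ has bounded variation near $x$, or if it satisfies Dini's condition

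$$\int_0^1|g(x+t)+g(x-t)-2\bar g(x)|\,\frac{dt}t<\infty. \tag{23}$$

**Theorem 2.** *Assume* H1–H6, *let $b>1$, and fix $x$. For either weight, $\mu_k(x)\to p(x)$ a.s. Moreover:*

(i) *Let $\phi\in\mathbb R$. If*

$$\lim_{T\to\infty}\mathcal S_T(pf)(x)=p(x)\phi, \tag{24}$$

*then $\beta_k(x)\to p(x)\phi$ and $f_k(x)\to\phi$ a.s. If (24) fails, each of these two convergences has probability zero.*

(ii) *For the sinc weight, (24) holds with $\phi=\bar f(x)$ if $f$ has bounded variation near $x$ or satisfies (23).*

(iii) *For the Fejér weight, (24) holds with $\phi=\bar f(x)$ at every $x$.*

**Proof.** Since $p$ is smooth, $\mathcal S_Tp(x)\to p(x)$. Lemmas 7 and 1(a) give $\mu_k(x)\to p(x)>0$. The two convergences in (i) are therefore a.s. equivalent. Under (24), the same lemmas give $\beta_k(x)\to p(x)\phi$.

Conversely, suppose that $\beta_k(x)\to p(x)\phi$ with positive probability. We have $\hat w_n(x)y_n=O^*(n^{1/(2b)+1/2})=O(n)$, so Lemma 1(b) applies on that event. By (22), the deterministic sequence $\mathcal S_{T_n}(pf)(x)$ tends to $p(x)\phi$. Since $T_n\to\infty$ and $T_{n+1}-T_n\to0$, (21) gives (24).

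Parts (ii) and (iii) are the inversion theorems applied to $g=pf$. This function is integrable by H4, and multiplication by $p$ preserves both local conditions. □

**Remark 1.** Theorem 2 of Mu and Chen (2013) asserts, for the sinc weight, the three convergences above with

$$\phi=\tilde f(x)=f(x^-)\int_{-\infty}^xK(t)\,dt+f(x^+)\int_x^\infty K(t)\,dt,\qquad K(t)=\frac{\sin t}{\pi t}.$$

At continuity points, $\tilde f(x)=\bar f(x)=f(x)$. Part (i) with $\phi=\tilde f(x)$ proves their assertion for every pair $(f,x)$ for which it is true.

The discrepancy comes from their Lemma 9. After the change of variables there, the integral should be split at $0$ rather than at $x$. Also, $K$ is not absolutely integrable, so the passage to the limit under the integral needs more than one-sided limits.

## 6. Examples

Take the sinc weight, and any linear part, input and noises satisfying H1–H3, H5 and H6.

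**Example 1 (a jump).** Let $f(y)=I_{[y\ge1]}$. Then $\tau>0$, so H4 holds. Theorem 2 gives $f_k(1)\to1/2$ a.s., whereas

$$\tilde f(1)=\frac12-\frac1\pi\int_0^1\frac{\sin t}t\,dt<\frac12.$$

**Example 2 (a continuous nonlinearity).** We use the classical uniform boundedness argument. Consider the Banach space of continuous functions on $\mathbb R$ that vanish outside $(-1,1)$. On it, the functional

$$g\mapsto\mathcal S_Tg(0)=\int g(y)\frac{\sin Ty}{\pi y}\,dy$$

has norm $\int_{-T}^T|K(t)|\,dt$, which tends to infinity. By the Banach–Steinhaus theorem, there is $g$ for which $\mathcal S_Tg(0)$ is unbounded along $T=1,2,\dots$.

Put $f(y)=g(y)/p(y)+cy$, with $c$ chosen so that $\tau\ne0$. Then $f$ is continuous and satisfies H4. Since $yp(y)$ is odd, $\mathcal S_T(pf)(0)=\mathcal S_Tg(0)$. By Theorem 2(i), the event $f_k(0)\to f(0)$ has probability zero.

## 7. Conclusion

The convergence analysis of these algorithms reduces to sample means and one martingale decomposition. The rate for the linear part holds under H1–H4 with no further restriction. Under H1–H6, the original estimate converges to $f(x)$ exactly when Fourier inversion holds for $pf$ at $x$. With the Fejér weight it converges to $\bar f(x)$ at every point.

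## Appendix. The case $|\tau|=|\rho|$

H4 allows this case. For instance, $f(x)=x^2+2\vartheta^2x$ has $\tau=\rho=2\vartheta^4$. Convergence of the two estimates $\theta^{(1,s)}_k$ then does not imply that switching stops. We show that switches are too rare to affect the rate.

Both ratios $\theta_k^{(1,s)}/s$ equal $1+O^*(k^{-1/2})$. Put

$$\Lambda_k=k\big(\theta_k^{(1,\tau)}/\tau-\theta_k^{(1,\rho)}/\rho\big),\qquad J=\{k:s_k\ne s_{k-1}\}.$$

For large $k$, we have $s_k=\tau$ exactly when $\Lambda_k\ge0$. By Lemma 1, eventually $\Lambda_k-\Lambda_{k-1}=X_k^{(1,\tau)}/\tau-X_k^{(1,\rho)}/\rho=O(V_k)$. Hence

$$|\Lambda_{k-1}|+|\Lambda_k|=O(V_k),\qquad k\in J. \tag{A.1}$$

**Step 1. Switches are rare.** We claim that

$$\sum_{k\in J,\ k\le n}V_k=O^*(n^{1/2}). \tag{A.2}$$

Lemma 1 gives $\lambda_l=l^{-1}\sum_{j=1}^ly_j+O(1/l)$. Substituting this in (4) and using (12), we get $\Lambda_k=Z_k+O^*(1)$, where

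$$Z_k=\sum_{l=1}^ky_l\Big(\frac{u_{l-1}}\tau-\frac{u_{l-1}^2}\rho+\frac1\rho\sum_{m=l}^k\frac{u_{m-1}^2}m\Big).$$

Let $\mathcal G_k$ be generated by all the $\zeta_j$ and by $u_j^0,\varsigma_j$ for $j>k/2$. We first prove that, for $k\geq4$ and $\mathcal G_k$-measurable $R\ge1$,

$$\Pr(|Z_k|\le R\mid\mathcal G_k)\le LRk^{-1/2}. \tag{A.3}$$

We use the Kolmogorov–Rogozin inequality (Rogozin, 1961; Petrov, 1975, Chapter III). Write $\mathcal Q(Y;l)=\sup_a\Pr(a\le Y\le a+l)$. For independent $Y_j$ and $0<l\le R$, it states, with an absolute constant $L$, that

$$\mathcal Q\Big(\sum_jY_j;R\Big)\le\frac{LR}{l}\Big(\sum_j\big(1-\mathcal Q(Y_j;l)\big)\Big)^{-1/2}.$$

The variable $Z_k$ is affine in the $\varsigma_j$. For $2\le j\le k/2$, the coefficient of $\varsigma_j$ is

$$\gamma_j=\frac{u_{j-1}}\tau-\Big(1-\frac1j\Big)\frac{u_{j-1}^2}\rho+(\text{a function of }u_j,\dots,u_{k-1}).$$

Given $\mathcal G_k$ and $\{u_l^0:l\ge j\}$, this is a quadratic in the Gaussian variable $u^0_{j-1}$, with leading coefficient of modulus at least $1/(2|\rho|)$. So $|\gamma_j|<c$ forces $u^0_{j-1}$ to lie within $(2|\rho|c)^{1/2}$ of one of the two complex roots. For a small fixed $c>0$, this has conditional probability at most $1/2$.

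Let $\nu_k$ count the indices $j\in[2,k/2]$ with $|\gamma_j|\ge c$. Reveal the inputs in decreasing order of time. Given $\mathcal G_k$, the count $\nu_k$ then stochastically dominates a binomial variable with parameters $\lfloor k/2\rfloor-1$ and $1/2$. Therefore $E((1+\nu_k)^{-1}\mid\mathcal G_k)\le L/k$.

Since $\varsigma_j$ has a density, we can fix $l\in(0,1]$ with $\mathcal Q(\varsigma_j;l/c)\le1/2$. Conditionally on $\mathcal G_k$ and all the inputs, the Kolmogorov–Rogozin inequality bounds the probability of $|Z_k|\le R$ by $LR(1+\nu_k)^{-1/2}$. Averaging and using Jensen's inequality proves (A.3).

Let $V_k'\le V_k$ be defined by (14) with the sums restricted to $j>k/2$. It is $\mathcal G_k$-measurable. The omitted sums have summable expectations, so $V_k/V_k'\to1$ a.s. Fix $\delta>0$. By (A.1), every large $k\in J$ satisfies $|Z_k|\le k^\delta V_k'$. By (A.3),

$$E\big[V_k'\,I_{[|Z_k|\le k^\delta V_k']}\big]\le Lk^{\delta-1/2}EV_k^2\le Lk^{\delta-1/2}.$$

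Since $\delta$ is arbitrary, (12) gives (A.2).

**Step 2. The switched sums.** Fix $i\ge2$ and put $Y_k=X_k^{(i,s_k)}/s_k$. We claim that

$$\sum_{k=1}^nY_k=nh_i+O^*(n^{1/2}). \tag{A.4}$$

As in Lemma 4, we may replace $\lambda_k$ with $\bar\lambda$ in $X_k^{(i,\rho)}$. For each mode $s$, take $X_k=X_k^{(i,s)}/s$ and $m_k=h_i$ in (16), and let $\chi_k=I_{[s_k=s]}$. Then

$$\chi_k(X_k-h_i)=\chi_{k-1}\pi_k+(\chi_{k-1}R_{k-1}-\chi_kR_k)+(\chi_k-\chi_{k-1})(X_k-h_i+R_k).$$

The first term is a martingale difference and the second telescopes, so their sums are $O^*(n^{1/2})$ as in Lemma 2. The third is bounded by $LV_kI_{[k\in J]}$, and (A.2) applies. Adding the two modes gives (A.4).

**Step 3. Resets and truncations.** Put $\Theta_k=k\theta_k^{(i,s_k)}/s_k$. For large $k$, the reset rule shows that the tentative value of $\Theta_k$ is

$$\kappa_k\Theta_{k-1}+Y_k,\qquad\kappa_k=\big|\theta_{k-1}^{(1,s_k)}\big|\big/\big|\theta_{k-1}^{(1,s_{k-1})}\big|.$$

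By the definition of $s_{k-1}$, $0\le\kappa_k\le1$. Moreover $\kappa_k=1$ off $J$, and (A.1) gives $1-\kappa_k=O(V_k/k)$ on $J$.

Suppose $m$ is large and there is no truncation strictly between $m$ and $n$. The tentative value at $n$ is

$$\kappa_{m+1}\cdots\kappa_n\Theta_m+\sum_{k=m+1}^n\kappa_{k+1}\cdots\kappa_nY_k.$$

The weights in the sum are nonnegative and increase to 1. So the sum is a convex combination of the tails $\sum_{k=j}^nY_k$, and by (A.4) it is $O(n)$ uniformly in $m$.

Taking $m$ to be a truncation time, so that $\Theta_m=0$, shows that the tentative values of $\theta_n^{(i,s_n)}$ after any late truncation are bounded. As in Lemma 1, neither mode can be truncated infinitely often. Taking a fixed $m$ beyond the last truncation then gives $\Theta_n=O(n)$. By (A.2) and (A.4),

$$\Theta_n=\Theta_m+\sum_{k=m+1}^nY_k-\sum_{k=m+1}^n(1-\kappa_k)\Theta_{k-1}=nh_i+O^*(n^{1/2}).$$

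Thus $h_{i,n}=(\Theta_n/n)\big/(\theta_n^{(1,s_n)}/s_n)=h_i+O^*(n^{-1/2})$, which completes the proof of Theorem 1. □

## References

Brillinger, D. R. (1977). The identification of a particular nonlinear time series system. *Biometrika*, *64*, 509–515.

Chen, H. F. (2002). *Stochastic approximation and its applications*. Dordrecht: Kluwer.

Chen, H. F., & Zhao, W. X. (2014). *Recursive identification and parameter estimation*. Boca Raton: CRC Press.

Fan, J., & Truong, Y. K. (1993). Nonparametric regression with errors in variables. *The Annals of Statistics*, *21*, 1900–1925.

Gordin, M. I. (1969). The central limit theorem for stationary processes. *Soviet Mathematics Doklady*, *10*, 1174–1176.

Kulik, R. (2008). Nonparametric deconvolution problem for dependent sequences. *Electronic Journal of Statistics*, *2*, 722–740.

McLeish, D. L. (1975). A maximal inequality and dependent strong laws. *The Annals of Probability*, *3*, 829–839.

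Mu, B. Q., & Chen, H. F. (2013). Recursive identification of errors-in-variables Wiener systems. *Automatica*, *49*, 2744–2753.

Petrov, V. V. (1975). *Sums of independent random variables*. Berlin: Springer.

Rogozin, B. A. (1961). On the increase of dispersion of sums of independent random variables. *Theory of Probability and its Applications*, *6*, 97–99.

Stefanski, L., & Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics*, *21*, 169–184.

Stoica, P. (1983). Generalized Yule–Walker equations and testing the orders of multivariate time series. *International Journal of Control*, *37*, 1159–1166.

Titchmarsh, E. C. (1948). *Introduction to the theory of Fourier integrals* (2nd ed.). Oxford: Clarendon Press.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proceedings of the National Academy of Sciences*, *102*, 14150–14154.

Wu, W. B., & Mielniczuk, J. (2002). Kernel density estimation for linear processes. *The Annals of Statistics*, *30*, 1441–1459.

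Zhao, W. X., & Chen, H. F. (2012). Markov chain approach to identifying Wiener systems. *Science China: Information Sciences*, *55*, 1201–1217.
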